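\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Routing Games with Adaptive Filling:\\ A Characterization and Tight Convergence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Progressive filling allocates bandwidth by raising the share of each user until the user meets a saturated link. Harks, Hoefer, Schewior and Skopalik proved that, for rate functions fixed in advance, the induced game of route choice has a strong equilibrium and all coalitional improvement sequences are finite. We extend their theorem to a characterization and determine the convergence time.

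We consider protocols that see only the users and capacities of the links, are Pareto efficient, and ignore unsaturated links. Such a protocol guarantees a pure Nash equilibrium for all strategy sets if and only if it is an \emph{adaptive} filling protocol, in which the rates may depend on all earlier saturations. This class is strictly larger than progressive filling, and all its games have strong equilibria. With $n$ players and $m$ resources, every coalitional improvement sequence has fewer than $m^n$ moves, and fewer than $\binom{m+n-1}{n}$ moves under max-min fairness. The previous bound for fixed rates was $2^{n^2}m^n$. For fixed $n$ and $m\to\infty$, both new bounds are tight up to a factor $1+o(1)$, even for unilateral moves in single-commodity networks.
\end{abstract}

\section{Introduction}
The bandwidth that a user obtains in a network results from two decisions. Users select routes, and a congestion control protocol divides the link capacities among these routes. Standard models for the second decision are max-min fairness and its weighted version, proportional fairness~\cite{KMT}, and $\alpha$-fairness~\cite{MW}. If users select routes to maximize their own bandwidth, each protocol defines a family of strategic games. A designer would like all of them to have a pure Nash equilibrium (PNE), in which no single user gains by rerouting. Better still is a strong equilibrium (SE)~\cite{Aumann}, in which no group can reroute to the strict benefit of all its members.

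Harks, Hoefer, Schewior and Skopalik~\cite{HHSS} gave a broad sufficient condition. In their \emph{progressive filling games} (PFGs), the bandwidth of player $i$ follows a fixed continuous, non-decreasing and unbounded function $V_i$ until a resource on the player's route is saturated. They proved that every PFG has a SE and that every sequence of coalitional improvements reaches one~\cite[Theorem~2]{HHSS}.

This paper addresses two questions raised by their theorem. The first is which protocols, whether or not they are given by a filling algorithm, guarantee equilibria. The second is how long an improvement sequence can be.

\subsection{Our Results}
Throughout, there are $n\ge2$ players and $m$ resources. As in~\cite{HHSS}, a strategy is a set of resources, and strategy sets are arbitrary unless we speak of network games.

\paragraph{Existence.}
We introduce \emph{adaptive filling}. Whenever a link is saturated, the rates of the remaining players may be chosen anew, depending on which links were saturated so far and when. Examples are strict priorities and two-level fairness between and within groups of users. Every game under such a protocol has a SE, and all coalitional improvement sequences are finite (Theorem~\ref{thm:exist}).

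\paragraph{Characterization.}
A protocol maps the user sets and capacities of the links to an allocation. We call it \emph{regular} if it is Pareto efficient and ignores unsaturated links. All protocols named above are regular. We prove that a regular protocol guarantees a PNE in every game \emph{if and only if} it is an adaptive filling protocol (Theorem~\ref{thm:char}). No continuity or algorithmic form is assumed. Thus, for regular protocols, a guarantee of PNE already implies a guarantee of SE and of convergence. Every other regular protocol fails in a game in which just two players have a choice, each between two strategies. For $n\geq3$, this includes all weighted $\alpha$-fair protocols with $0<\alpha<\infty$.

\paragraph{Convergence.}
The table shows our bounds on the maximum length of a coalitional improvement sequence (Theorems~\ref{thm:exist} and~\ref{thm:mmfup}--\ref{thm:wlow}). The lower bounds assume $m\ge4n$ and use only unilateral moves in single-commodity series-parallel networks.
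\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
Protocols & Previous upper bound & Upper bound & Lower bound\\ \hline
adaptive filling & -- & $m^n$ & $(m-4n+4)^n$\\
fixed rates (PFGs) & $2^{n^2}m^n$ \cite{HHSS} & $m^n$ & $(m-4n+4)^n$\\
max-min fairness & $(mn)^n$, unilateral \cite{Yang} & $\binom{m+n-1}{n}$ & $(\lfloor m/n\rfloor-3)^n$
\end{tabular}
\end{center}
For max-min fairness the two bounds differ by a factor $2^{O(n)}$. For fixed $n$ and $m\to\infty$, we also obtain the leading constants: the maximum length is asymptotic to $m^n$ in the first two rows and to $m^n/n!$ in the last.

\subsection{Related Work}
Yang et al.~\cite{Yang} proved the existence of PNE under max-min fairness and gave the bound $(mn)^n$ for unilateral steps. The closest work is~\cite{HHSS}. Besides the existence theorem, it shows that any single non-monotone function $V_i$, paired with a suitable constant rate, yields a two-player game without PNE. That result concerns filling algorithms with fixed rates only. The same paper bounds convergence by counting the values of a lexicographic potential. It shows that there can be $2^{\Omega(n^2)}$ such values even under max-min fairness with $m=\Theta(n)$. Our bound in that case is $2^{O(n)}$, so it cannot be obtained by counting potential values.

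We use two ideas from~\cite{HHSS}. One is to compare two runs of the algorithm up to the first finishing time of a deviating player (their Lemma~3). The other is a matching-pennies game on three resources (their Theorem~4).

Lexicographic arguments for SE were developed for bottleneck congestion games by Harks, Klimm and M\"ohring~\cite{HKM}. Complexity and lower bounds on the duration of dynamics in those games are studied in~\cite{HHKS}. For cost sharing, Chen, Roughgarden and Valiant~\cite{CRV} and Gopalakrishnan, Marden and Wierman~\cite{GMW} characterized the rules that guarantee PNE in terms of generalized weighted Shapley values. We ask their question for bandwidth sharing, where payoffs are not sums over resources. Rules that follow monotone paths or proceed sequentially are also familiar from the division of a single commodity~\cite{BJN,Moulin,Stovall}, where there is no choice of routes.

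\section{Adaptive Filling Games}
Let $N=\{1,\dots,n\}$. For $x\in\R_+^N$ and $K\subseteq N$, write $|x|_K=\sum_{i\in K}x_i$ and $|x|=|x|_N$. Monotonicity of vector-valued functions is meant coordinatewise.

A \emph{link} is a pair $(K,c)$ of a non-empty set $K\subseteq N$ of users and a capacity $c\in\R_+$. It is \emph{saturated} by $x$ if $|x|_K=c$, and \emph{slack} if $|x|_K<c$. A \emph{configuration} is a finite multiset $\Gamma$ of links whose user sets cover $N$. We write $\Gamma+(K,c)$ for the addition of a link. A vector $x\in\R^N_+$ is \emph{feasible} for $\Gamma$ if $|x|_K\le c$ for all $(K,c)\in\Gamma$. A \emph{protocol} $A$ assigns a feasible vector $A(\Gamma)$ to every configuration. It is \emph{regular} if it has the following two properties.
\begin{itemize}
\item[(E)] \emph{Efficiency.} Every player uses a link of $\Gamma$ that is saturated by $A(\Gamma)$.
\item[(I)] \emph{Independence of slack links.} If $A(\Gamma)$ is feasible for a configuration $\Gamma'$ and saturates the same multiset of links in $\Gamma'$ as in $\Gamma$, then $A(\Gamma')=A(\Gamma)$.
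\end{itemize}
Property (E) is equivalent to Pareto efficiency. Maximizing a strictly increasing, strictly concave objective gives a regular protocol, since a local maximum of a concave function is global.

A \emph{game under $A$} consists of resources $R=\{1,\dots,m\}$ with capacities $c_r\in\R_+$ and, for each player $i$, a non-empty set $\mathcal S_i$ of non-empty subsets of $R$. In a state $S\in\mathcal S_1\times\dots\times\mathcal S_n$, resource $r$ has the users $N_r(S)=\{i\mid r\in S_i\}$. The links $(N_r(S),c_r)$ with $N_r(S)\neq\emptyset$ form a configuration $\Gamma(S)$, and the payoff of player $i$ is $b_i(S)=A_i(\Gamma(S))$. In a \emph{single-commodity network game}, $R$ is the arc set of a directed multigraph and each $\mathcal S_i$ consists of all paths from a common source to a common sink.

A non-empty coalition $C$ has an \emph{improving move} from $S$ to $T$ if $T_i=S_i$ for $i\notin C$ and $b_i(T)>b_i(S)$ for $i\in C$. A state is a SE if it admits no improving move, and a PNE if it admits none with $|C|=1$. An \emph{improvement sequence} is a sequence of consecutive improving moves.

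We now define adaptive filling. A \emph{history} is a sequence $h=((t_0,H_0),\dots,(t_k,H_k))$ of times $0=t_0<\dots<t_k$ and finite multisets of links $H_0\subsetneq\dots\subsetneq H_k$. A player is \emph{active} after $h$ if the player uses no link of $H_k$. A \emph{filling rule} assigns to every history with an active player a continuous, non-decreasing function $V^h:[t_k,\infty)\to\R_+^N$ such that
\[
V^h(t_k)=0,\qquad V_i^h\equiv0\ \text{ for all inactive } i,\qquad \lim_{t\to\infty}|V^h(t)|=\infty .
\]
The dependence on $h$ is arbitrary. An \emph{adaptive filling protocol} is a protocol computed by Algorithm~\ref{alg} for some filling rule.

\begin{algorithm}[ht]
\caption{Adaptive Filling}\label{alg}
\textbf{Parameters:} A filling rule $(V^h)_h$.\\
\textbf{Input:} A configuration $\Gamma$.
\begin{algorithmic}[1]
\State $k\gets0$;\ $t_0\gets0$;\ $x(0)\gets0$;\ $H_0\gets$ the links of $\Gamma$ with capacity $0$
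\While{some player is active after $h=((t_0,H_0),\dots,(t_k,H_k))$}
\State $t_{k+1}\gets$ the least $t$ such that $x(t_k)+V^h(t)$ saturates a link of $\Gamma$ outside $H_k$
\State $x(t)\gets x(t_k)+V^h(t)$ for all $t\in[t_k,t_{k+1}]$
\State $H_{k+1}\gets$ the links of $\Gamma$ saturated by $x(t_{k+1})$;\ $k\gets k+1$
\EndWhile
\State \textbf{return} $x(t_k)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:regular}
For every filling rule, Algorithm~\ref{alg} stops after at most $n$ rounds and defines a regular protocol.
\end{proposition}
\begin{proof}
In each round $V^h_i$ is unbounded for some active player $i$, and all links outside $H_k$ are slack at $x(t_k)$. By continuity, $t_{k+1}$ exists and exceeds $t_k$, and $x(t)$ remains feasible. The load of a newly saturated link has grown, so the link has a user who was active. Thus each round deactivates a player. The stopping condition is (E). A link that is slack at the output is slack during the whole run. Adding or removing such links does not change the run, which gives (I).
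\end{proof}

The PFGs of~\cite{HHSS} are the case in which $V_i^h(t)=V_i(t)-V_i(t_k)$ for all active $i$, with $V_i(0)=0$. Weighted max-min fairness has $V_i(t)=w_it$, and \emph{max-min-fair games} (MMFGs) have $V_i(t)=t$. Strict priority is the rule that raises only the active player of highest rank.

Adaptivity strictly enlarges the class, even when every active player has a positive rate. Partition the players into groups. Let each group with an active member grow at total speed~$1$, divided equally among its active members. For the groups $\{1,2\}$ and $\{3\}$, this two-level protocol gives
\[
\big\{(N,4)\big\}\mapsto(1,1,2),\qquad
\big\{(\{2\},\tfrac12),\,(\{1,3\},3)\big\}\mapsto(\tfrac54,\tfrac12,\tfrac74).
\]
With fixed rates, the first allocation forces $V_1(t)=1$ and $V_3(t)=2$ for some $t$. Players $1$ and $3$ would then receive $1$ and $2$ in the second configuration as well. So no fixed rates reproduce this protocol.

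\section{Existence of Equilibria}
We first show that adaptive filling guarantees equilibria, and then that no other regular protocol does.

\subsection{Adaptive Filling Is Sufficient}

\begin{theorem}\label{thm:exist}
In every game under an adaptive filling protocol, every improvement sequence has fewer than $m^n$ moves. In particular, the game has a SE and every maximal improvement sequence ends in one.
\end{theorem}

\begin{proof}
We assign a bottleneck resource to each player and show that no assignment occurs twice in an improvement sequence.

Let $x^S(t)$ be the trajectory of Algorithm~\ref{alg} on $\Gamma(S)$, kept constant after the last round. Let $\tilde t_r(S)$ be the first time at which it saturates the link of resource $r$. We put $\tilde t_r(S)=\infty$ if this never happens or if $r$ has no users. The \emph{finishing time} of player $i$ is $t_i(S)=\min_{r\in S_i}\tilde t_r(S)<\infty$, and $b_i(S)=x_i^S(t_i(S))$. Write $F_t(S)=\{i\mid t_i(S)\le t\}$. Since trajectories are feasible, any two states $S,T$ satisfy
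\begin{equation}\label{eq:transfer}
x^S(t)=x^T(t),\quad \tilde t_r(S)\le t,\quad N_r(S)\subseteq N_r(T)
\qquad\Longrightarrow\qquad \tilde t_r(T)\le t .
\end{equation}

\begin{lemma}\label{lem:seq}
If a non-empty improvement sequence leads from $S$ to $T$, there is a time $\tau$ such that
\begin{enumerate}[(i)]
\item $x^S=x^T$ on $[0,\tau]$;
\item if $\min\{\tilde t_r(S),\tilde t_r(T)\}<\tau$, then $\tilde t_r(S)=\tilde t_r(T)$ and $N_r(S)=N_r(T)$;
\item $F_\tau(T)\subsetneq F_\tau(S)$, and no player of $F_\tau(T)$ belongs to a coalition that moves in the sequence.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof (Lemma)]
First consider a single move of a coalition $C$, and set
\[
\tau=\min_{i\in C}\min\{t_i(S),t_i(T)\}.
\]
Suppose that $t<\tau$ and $x^S(t)=x^T(t)$. A resource $r$ saturated at time $t$ in $S$ has no user from $C$ in $S$. Hence $N_r(S)\subseteq N_r(T)$, and by~\eqref{eq:transfer} it is saturated at time $t$ in $T$. This argument is symmetric in $S$ and $T$. So the same resources are saturated at time $t$ in both states, and they have the same users.

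Now (i) and (ii) follow by induction over the rounds. They are trivial if $\tau=0$. Otherwise the previous paragraph shows that both histories begin with the same entry. While the histories agree, both runs follow the same function until one of them saturates a new link. If this happens before $\tau$, the previous paragraph shows that both append the same entry.

If $t_i(T)=\tau$ for some $i\in C$, then $b_i(T)=x_i^T(\tau)=x_i^S(\tau)\le b_i(S)$, which is impossible. Thus $C$ is disjoint from $F_\tau(T)$, and by the choice of $\tau$ it meets $F_\tau(S)$. A resource $r$ with $\tilde t_r(T)\le\tau$ therefore has $N_r(T)\subseteq N_r(S)$. By~\eqref{eq:transfer} with the states exchanged, $\tilde t_r(S)\le\tau$. Hence $F_\tau(T)\subseteq F_\tau(S)\setminus C$, and (iii) follows.

For a longer sequence, let $\tau$ be the least of the times defined above for its moves. Then (i) and (ii) hold for each move with this $\tau$, and they carry over to $S$ and $T$. A move whose time exceeds $\tau$ leaves $F_\tau$ unchanged by (ii), and its coalition is disjoint from that set. A move whose time equals $\tau$ replaces $F_\tau$ by a proper subset that is disjoint from its coalition. At least one move is of the second kind, which proves (iii).
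\end{proof}

Order the resources by $\tilde t_r(S)$, breaking ties by index, and call this order $\prec_S$. The \emph{bottleneck} $\beta_i(S)$ of player $i$ is the $\prec_S$-first resource in $S_i$. Let $S$, $T$ and $\tau$ be as in the lemma, and put $F=F_\tau(T)$. By (iii), the players in $F$ have the same strategies in $S$ and $T$. Let
\begin{equation}\label{eq:r}
r\ \text{ be the $\prec_S$-first resource with }\ N_r(S)\not\subseteq F .
\end{equation}
Since $F_\tau(S)\setminus F\neq\emptyset$, this resource exists and $\tilde t_r(S)\le\tau$. By its minimality, every $i\in N_r(S)\setminus F$ has $\beta_i(S)=r$.

Suppose that $\beta(S)=\beta(T)$. Then the players in $N_r(S)\setminus F$ use $r$ in $T$. So do those in $N_r(S)\cap F$, who have not moved. Now~\eqref{eq:transfer} gives $\tilde t_r(T)\le\tau$, so $N_r(S)\subseteq N_r(T)\subseteq F$. This contradicts~\eqref{eq:r}. The states of an improvement sequence thus have pairwise different vectors $\beta\in R^N$, and there are only $m^n$ such vectors.
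\end{proof}

\subsection{Adaptive Filling Is Necessary}
A general protocol has no notion of time. We introduce one by adding a link that is shared by all players and varying its capacity. For a finite multiset $\Gamma$ of links, which need not cover $N$, let
\[
z^\Gamma(s)=A\big(\Gamma+(N,s)\big),\qquad s\ge0 .
\]

\begin{theorem}\label{thm:char}
For a regular protocol $A$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item Every game under $A$ has a PNE.
\item Every game under $A$ has a SE, and all its improvement sequences are finite.
\item For every finite multiset $\Gamma$ of links, $z^\Gamma$ is non-decreasing.
\item $A$ is an adaptive filling protocol.
\end{enumerate}
If they fail, there is a game under $A$ without PNE in which two players have two strategies each and all other players have one.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exist} gives (d)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. For the other implications we use the following consequence of (I):
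\begin{equation}\label{eq:const}
|z^\Gamma(s)|<s\quad\Longrightarrow\quad z^\Gamma(s')=z^\Gamma(s)\ \text{ for all } s'>s .
\end{equation}

\medskip\noindent\textit{(a)$\Rightarrow$(c).}
We assume only that the games described in the last sentence of the theorem have a PNE. The first lemma restricts the effect of a small increase of $s$.

\begin{lemma}\label{lem:pennies}
Let $\Gamma$ be any finite multiset of links, $s<s'$, $x=z^\Gamma(s)$ and $y=z^\Gamma(s')$. There are no players $i,j$ with
\[
y_i<x_i,\qquad y_j>x_j,\qquad \min\{y_i,y_j\}>s'-s .
\]
\end{lemma}

\begin{proof}[Proof (Lemma)]
Suppose that $i$ and $j$ exist. We build a game with one resource for each link of $\Gamma$, a resource $r^\star$ of capacity $s'$, and resources $e_0,e_1$ of capacity $s$. Every strategy of a player contains $r^\star$ and the resources of that player's links in $\Gamma$. In addition, each of $i$ and $j$ chooses exactly one of $e_0,e_1$, and all other players use both.

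If $i$ and $j$ make the same choice, the configuration is
\[
\Gamma+(N,s)+(N,s')+(N\setminus\{i,j\},s),
\]
where the last link is absent for $n=2$. The last two links are slack at $x$, because $|x|\le s$ and $x_i>0$. By (I), the allocation is $x$. If they make different choices, the configuration is
\[
\Gamma+(N,s')+(N\setminus\{i\},s)+(N\setminus\{j\},s).
\]
The last two links are slack at $y$, because $|y|-\min\{y_i,y_j\}<s'-(s'-s)=s$. By (I), the allocation is $y$. So $j$ gains by switching in the first case, and $i$ gains by switching in the second. The game has no PNE, a contradiction.
\end{proof}

The lemma says nothing about players whose bandwidth is close to zero, and $A$ is not assumed to be continuous. We exclude jumps by adding private links that truncate them.

\begin{lemma}\label{lem:cont}
Every function $z^\Gamma$ is continuous.
\end{lemma}

\begin{proof}[Proof (Lemma)]
Let $s<s'$, $\delta=s'-s$ and $x=z^\Gamma(s)$. We show that $\|z^\Gamma(s')-x\|_\infty\le n^{2n+2}\delta$. By~\eqref{eq:const}, we may assume $|x|=s$. One of the $n+1$ disjoint intervals $[n^{2\ell}\delta,n^{2\ell+2}\delta)$, $0\le \ell\le n$, contains no coordinate of $x$. Write it as $[\rho,n^2\rho)$ and set $\eta=n\rho$.

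Obtain $\Gamma'$ from $\Gamma$ by adding the link $(\{k\},x_k+\eta)$ for each $k\in N$. By (I), $z^{\Gamma'}(s)=x$. Let $y=z^{\Gamma'}(s')$. The new links give $y_k\le x_k+\eta$ for all $k$. By (E), each player $k$ uses a link $(K,c)$ of $\Gamma'+(N,s')$ with $|y|_K=c\ge|x|_K$. Hence
\begin{equation}\label{eq:box}
x_k-(n-1)\eta\ \le\ y_k\ \le\ x_k+\eta\qquad\text{for all }k\in N.
\end{equation}
Suppose that $y$ saturates a new link, say $y_j=x_j+\eta$. Then $y_j>\delta$. Since $|y|\le|x|+\delta$, some $i\ne j$ has
\[
x_i-y_i\ \ge\ \frac{\eta-\delta}{n-1}\ \ge\ \rho .
\]
In particular $x_i\ge\rho$, so $x_i\ge n^2\rho$ by the choice of the interval. Now~\eqref{eq:box} gives $y_i\ge n\rho>\delta$. This contradicts Lemma~\ref{lem:pennies} for $\Gamma'$.

So all new links are slack at $y$, and (I) gives $y=z^\Gamma(s')$. The claim follows from~\eqref{eq:box}, since $n\eta\le n^{2n+2}\delta$.
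\end{proof}

Suppose that (c) fails, so that $z_i^\Gamma(s_1)>v>z_i^\Gamma(s_2)$ for some $\Gamma$, $i$, $v$ and $s_1<s_2$. By continuity, there is a first point $s'\in(s_1,s_2)$ with $z_i^\Gamma(s')=v$. Put $y=z^\Gamma(s')$. Choose $s\in[s_1,s')$ such that $s'-s$ is smaller than every positive coordinate of $y$, and put $x=z^\Gamma(s)$. Then $x_i>y_i=v>0$.

By (E), player $i$ uses a link $(K,c)$ of $\Gamma+(N,s')$ with $|y|_K=c\ge|x|_K$. Thus $y_j>x_j$ for some $j\in K$. Both $y_i$ and $y_j$ are positive and hence exceed $s'-s$. This contradicts Lemma~\ref{lem:pennies} and proves (c).

\medskip\noindent\textit{(c)$\Rightarrow$(d).}
By (c) and~\eqref{eq:const}, we have $\|z^\Gamma(s')-z^\Gamma(s)\|_1\le s'-s$ for $s<s'$, so every $z^\Gamma$ is continuous. By (c) and feasibility, once $z^\Gamma$ saturates a link of $\Gamma$, the coordinates of its users remain constant.

Consider a history $h$ with last entry $(t_k,H_k)$ and at least one active player. If $z^{H_k}(t_k)$ saturates all links of $H_k$, define
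\[
V^h(t)=z^{H_k}(t)-z^{H_k}(t_k).
\]
This function is continuous and non-decreasing, and it vanishes for inactive players. Applying (E) to an active player gives $|z^{H_k}(t)|=t$, so $|V^h(t)|\to\infty$. For all other histories, let the active players grow at unit speed. We have defined a filling rule.

Fix a configuration $\Gamma$, and let $H(t)$ be the multiset of its links saturated by $z^\Gamma(t)$. By continuity and monotonicity, there are times $0=t_0<\dots<t_q$ and multisets $H_0\subsetneq\dots\subsetneq H_q$ with $H(t)=H_k$ on $[t_k,t_{k+1})$, where $t_{q+1}=\infty$. For $t>|A(\Gamma)|$, property (I) gives $z^\Gamma(t)=A(\Gamma)$. So $H_q$ covers $N$ by (E). As soon as $H(t)$ covers $N$, the function $z^\Gamma$ is constant. Hence $z^\Gamma(t_q)=A(\Gamma)$, and no $H_k$ with $k<q$ covers $N$.

For $k<q$, removing slack links shows that $z^\Gamma=z^{H_k}$ on $[t_k,t_{k+1})$, and by continuity also at $t_{k+1}$. In particular, $z^{H_k}(t_k)$ saturates all links of $H_k$. Since $z^\Gamma(0)=0$, induction on $k$ shows that Algorithm~\ref{alg} on $\Gamma$ has trajectory $z^\Gamma$ and history $((t_0,H_0),\dots,(t_q,H_q))$. It therefore returns $A(\Gamma)$.
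\end{proof}

Neither part of regularity can be omitted from Theorem~\ref{thm:char}. The protocol that always allocates zero satisfies (I) and (a), but not (E). For $n\ge3$, consider strict priority with player $1$ first, where the order of the others is reversed if player $1$ uses an odd number of links. This protocol satisfies (E) but not (I). It also satisfies (a), since a PNE arises when the players choose best responses in order of priority. By Proposition~\ref{prop:regular}, neither protocol satisfies (d).

Condition (c) says that upgrading a link shared by everybody harms nobody. It can be tested without reference to games. As an example, the weighted $\alpha$-fair protocol~\cite{MW} maximizes $\sum_iU_i(x_i)$, where $U_i'(\xi)=w_i\xi^{-\alpha}$ and $w_i>0$. Users of zero-capacity links receive zero and are left out of the sum.

\begin{corollary}
For $n\ge3$, $0<\alpha<\infty$ and all positive weights, some game under the weighted $\alpha$-fair protocol has no PNE.
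\end{corollary}

\begin{proof}
Choose a positive vector $a$ with $U_1'(a_1)=2$ and $U_k'(a_k)=1$ for $k\ge2$. Let $\Gamma$ consist of the links $(\{1,2\},a_1+a_2)$, $(\{1,3\},a_1+a_3)$, and $(\{k\},a_k)$ for $k\ge4$. For small $\varepsilon\ge0$, the vector $y=a+\varepsilon(1,-1,-1,0,\dots,0)$ saturates every link of $\Gamma+(N,|a|-\varepsilon)$. Give the common link the multiplier
\[
\mu=U_2'(y_2)+U_3'(y_3)-U_1'(y_1)\ge0,
\]
and give the link of $\Gamma$ used by player $k\ge2$ the multiplier $U_k'(y_k)-\mu$, which is positive for small $\varepsilon$. For every player $k$, the multipliers of the player's links sum to $U_k'(y_k)$. So $y$ is optimal, and $z_1^\Gamma(|a|-\varepsilon)=a_1+\varepsilon$. This violates (c).
\end{proof}

\section{Max-Min-Fair Games}
\subsection{An Upper Bound on Convergence}
When all rates are equal, it suffices to record how many players each resource stops.

\begin{theorem}\label{thm:mmfup}
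In every MMFG, every improvement sequence has fewer than $\binom{m+n-1}{n}$ moves.
\end{theorem}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:exist} and put $B_r(S)=\{i\mid\beta_i(S)=r\}$. The vector $(|B_r(S)|)_{r\in R}$ consists of $m$ non-negative integers with sum $n$. There are $\binom{m+n-1}{n}$ such vectors, so it suffices to show that none occurs twice.

Let $S,T,\tau$ be as in Lemma~\ref{lem:seq}, let $F=F_\tau(T)$, and choose $r$ by~\eqref{eq:r}. Put $D=N_r(S)\setminus B_r(S)$. By the minimality of $r$, we have $D\subseteq F$, and hence $B_r(S)\not\subseteq F$ and $D\subseteq N_r(T)$. We know that $\tilde t_r(S)\le\tau$. If $r$ were saturated before $\tau$ in either state, Lemma~\ref{lem:seq}(ii) would give $N_r(S)\subseteq F$. Thus
\[
\tilde t_r(S)=\tau\le\tilde t_r(T).
\]

We claim that $D\cap B_r(T)=\emptyset$. Let $i\in D$ and $r'=\beta_i(S)\prec_S r$. All users of $r'$ in $S$ lie in $F$, so they also use $r'$ in $T$. Applying~\eqref{eq:transfer} at time $\tilde t_{r'}(S)\le\tau$ gives $\tilde t_{r'}(T)\le\tilde t_{r'}(S)$. Since ties are broken in the same way in both states, $r'\prec_T r$. So $\beta_i(T)\ne r$, as claimed.

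Suppose that $|B_r(T)|=|B_r(S)|$. The players of both sets finish no earlier than $\tau$ in the respective state, so each has bandwidth $\tau$ at time $\tau$. The load of $r$ at that time in $T$ is therefore at least
\[
|x^T(\tau)|_D+\tau\,|B_r(T)|\ =\ |x^S(\tau)|_D+\tau\,|B_r(S)|\ =\ c_r .
\]
As $B_r(T)\neq\emptyset$, it follows that $\tilde t_r(T)\le\tau$ and $B_r(T)\subseteq F$. These players have not moved, so $B_r(T)\subseteq N_r(S)\setminus D=B_r(S)$. The two sets have equal size, and thus $B_r(S)=B_r(T)\subseteq F$, a contradiction.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:mmflow}
For all $m\ge4n$, there is a single-commodity series-parallel network MMFG with $m$ arcs that has a sequence of at least $(\lfloor m/n\rfloor-3)^n$ unilateral improving moves. For fixed $n$ and $m\to\infty$, there are such games with sequences of $(1-o(1))\,m^n/n!$ unilateral improving moves.
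\end{theorem}

\begin{proof}
For integers $G\ge n$ and $d\ge1$, we construct a network with
\[
Gd+3(n-1)(G-n+1)\ \text{ arcs and a sequence of at least }\ \binom Gn d^{\,n}\ \text{ moves.}
\]
The two claims follow by taking $G=n$, $d=\lfloor m/n\rfloor-3$ and $G=\lfloor\sqrt m\rfloor$, $d=G-3n$, respectively, and adding unused parallel arcs.

\medskip\noindent\textit{The network.}
The network is a series of bundles of parallel arcs, so a path picks one arc from each bundle. Let $a_g=2G+2g$. One bundle, the \emph{pool}, has $Gd$ arcs of distinct capacities. They form blocks $g=1,\dots,G$, where block $g$ has $d$ arcs with capacities in $(a_g,a_g+1)$.

Every other bundle is a \emph{switch}. A switch has two arcs of equal capacity, called sides $0$ and $1$, and a \emph{bypass}. The capacity of the bypass exceeds $n$ times the largest pool capacity, so it is never saturated. Let $I_k=\{k,\dots,G-n+k\}$. For each $1\le k<n$ and $g\in I_k$, there is a switch $(k,g)$ whose sides have capacity $2a_g+2$. This exceeds every pool capacity.

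Player $k$ will only use paths of the following form. The pool arc lies in a block $g\in I_k$. If $k>1$, the path takes the same side in all switches $(k-1,\cdot)$. If $k<n$, it takes one side of switch $(k,g)$. Everywhere else it takes the bypass.

\medskip\noindent\textit{The sequence.}
Call $G-n+k$ the \emph{home block} of player $k$. Let $g_{k-1}$ denote the current block of player $k-1$, with $g_0=0$. The procedure $\textsc{Run}(k)$ goes through all pool arcs $p$ in the blocks $g_{k-1}+1,\dots,G-n+k$ in order of increasing capacity. For each such $p$, say in block $g$, it does the following.
\begin{enumerate}
\item Player $k$ moves to a path with pool arc $p$. If $k>1$, the path takes, in all switches $(k-1,\cdot)$, the side not chosen by player $k-1$. If $k<n$, it takes, in switch $(k,g)$, the side currently used by player $k+1$.
\item If $k<n$, call $\textsc{Run}(k+1)$.
\end{enumerate}
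We place all players in their home blocks, call $\textsc{Run}(1)$, and let the sequence begin after the first move. Each call of $\textsc{Run}(k)$ has a non-empty range and ends with players $k,\dots,n$ in their home blocks. Hence the blocks of players $1,\dots,n$ are strictly increasing at all times, and no pool arc is shared. Player $n$ moves once for every choice of $n$ pool arcs from strictly increasing blocks, that is, $\binom Gn d^{\,n}$ times.

\medskip\noindent\textit{All moves are improving.}
Consider the state just after player $k$ has moved to $p$ in block $g$. The player is alone on $p$ and on the chosen sides of the switches $(k-1,\cdot)$. If $k<n$, the side of switch $(k,g)$ is shared only with player $k+1$, and up to time $c_p$ its load is at most $2c_p<2a_g+2$. So $p$ is the first saturated arc on the path, and player $k$ receives exactly $c_p$. By feasibility, player $k+1$ then receives at most
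\[
2a_g+2-c_p<a_g+2=a_{g+1}.
\]
This is below the capacity of every pool arc in the next call of $\textsc{Run}(k+1)$, so the first move of that call is improving. Before any later move of a player in the same call, the player's bandwidth is at most the capacity of the previous pool arc. These moves are improving as well.
\end{proof}

\section{General Progressive Filling Games}
With different weights, every player can run through almost the entire pool. This shows that the bound of Theorem~\ref{thm:exist} is asymptotically exact for fixed $n$, already for constant rates.

\begin{theorem}\label{thm:wlow}
For all $m\ge4n$, there is a single-commodity series-parallel network PFG with $m$ arcs and $V_k(t)=2^{-k}t$ that has a sequence of at least $(m-4n+4)^n$ unilateral improving moves.
\end{theorem}

\begin{proof}
We modify the construction of Theorem~\ref{thm:mmflow}. For each $1\le k<n$, there is now a single switch $k$, which replaces all switches $(k,\cdot)$. Its sides have capacity $2$ and are used only by players $k$ and $k+1$. The pool has $M=m-3(n-1)$ arcs with capacities $1<c_1<\dots<c_M<\frac43$. The home of player $k$ is arc $M-n+k$.

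The procedure $\textsc{Run}(k)$ goes in increasing order through those pool arcs $p\le M-n+k$ that are not occupied by players $1,\dots,k-1$. As before, player $k$ moves to $p$, avoids player $k-1$ in switch $k-1$, and joins player $k+1$ in switch $k$, after which $\textsc{Run}(k+1)$ is called. Steps that refer to players $0$ or $n+1$ are omitted. We start with all players at home, call $\textsc{Run}(1)$, and discard the first move.

Each call goes through at least $M-n+1$ arcs, and the last one is the player's home. So players $k+1,\dots,n$ are at home whenever player $k$ moves, and no pool arc is shared. Player $n$ moves at least $(M-n+1)^n=(m-4n+4)^n$ times.

Just after moving to $p$, player $k$ is alone on $p$ and on a side of switch $k-1$. Player $k+1$ grows at half the speed of player $k$. Until player $k$ reaches bandwidth $c_p$, the load on their common side of switch $k$ is thus at most $\frac32c_p<2$. Hence player $k$ receives exactly $c_p$, and player $k+1$ receives at most $2-c_p<1$. As in the previous proof, all moves of the sequence are improving.
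\end{proof}

Our lower bounds concern the longest improvement sequence, and they do not exclude faster convergence under a careful choice of moves. The necessity part of Theorem~\ref{thm:char} uses prescribed strategy sets. We leave open whether further regular protocols guarantee equilibria in network games in which every player may use every path between its terminals.

\begin{thebibliography}{99}
\bibitem{Aumann} R.~Aumann. Acceptable points in general cooperative $n$-person games. In \emph{Contributions to the Theory of Games IV}. Princeton University Press, 1959.
\bibitem{BJN} S.~Barber\`a, M.~Jackson, and A.~Neme. Strategy-proof allotment rules. \emph{Games Econom. Behav.}, 18, 1997.
\bibitem{CRV} H.-L.~Chen, T.~Roughgarden, and G.~Valiant. Designing network protocols for good equilibria. \emph{SIAM J. Comput.}, 39(5), 2010.
\bibitem{GMW} R.~Gopalakrishnan, J.~Marden, and A.~Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. \emph{Math. Oper. Res.}, 39(4), 2014. arXiv:1402.3610.
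\bibitem{HHKS} T.~Harks, M.~Hoefer, M.~Klimm, and A.~Skopalik. Computing pure Nash and strong equilibria in bottleneck congestion games. \emph{Math. Program.}, 141, 2013.
\bibitem{HHSS} T.~Harks, M.~Hoefer, K.~Schewior, and A.~Skopalik. Routing games with progressive filling. arXiv:1308.3161, 2013.
\bibitem{HKM} T.~Harks, M.~Klimm, and R.~M\"ohring. Strong Nash equilibria in games with the lexicographical improvement property. arXiv:0909.0347, 2009.
\bibitem{KMT} F.~Kelly, A.~Maulloo, and D.~Tan. Rate control for communication networks: Shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.}, 49, 1998.
\bibitem{MW} J.~Mo and J.~Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Trans. Netw.}, 8(5), 2000.
\bibitem{Moulin} H.~Moulin. Rationing a commodity along fixed paths. \emph{J. Econom. Theory}, 84, 1999.
\bibitem{Stovall} J.~Stovall. Collective rationality and monotone path division rules. Warwick Economic Research Paper 1035, 2014.
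\bibitem{Yang} D.~Yang, G.~Xue, X.~Fang, S.~Misra, and J.~Zhang. Routing in max-min fair networks: A game theoretic approach. In \emph{Proc. IEEE ICNP}, 2010.
\end{thebibliography}

\end{document}
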